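# A SHORT CONVERGENCE PROOF FOR SUPERIORIZED BLOCK ACCELERATED CYCLIC SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbasi and Nikazad proved that their block accelerated cyclic subgradient projections method converges under summable perturbations, for a finite system of nonnegative convex equations in $\mathbb{R}^n$ that has a solution in a given closed convex set. We give a short, self-contained proof under the same hypotheses. It examines a single step of each iteration, namely the first one whose equation is violated by a cluster point. It needs no operator class, no theorem on products of operators, and no estimate of how far the extrapolations and metric projections move the iterates.

**Keywords.** Convex feasibility problem; Subgradient projection; Extrapolation; Perturbation resilience; Superiorization.

## 1. INTRODUCTION

A convex feasibility problem asks for a common point of finitely many closed convex subsets of $\mathbb{R}^n$. If the sets are described as the zero sets of convex functions $g_i:\mathbb{R}^n\to[0,\infty)$, and one further closed convex set $Q$ is kept as a constraint, the task is to find a point of

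$$S=\{x\in Q \mid g_1(x)=\cdots=g_m(x)=0\}. \tag{1.1}$$

We assume throughout that $S\neq\emptyset$.

The cyclic subgradient projections method of Censor and Lent [7] treats the equations one at a time. Cegielski and Censor [5] and Nikazad and Abbasi [11] accelerated it by adjusting the length of the move made in a full sweep. Abbasi and Nikazad [1] then split the equations into $p$ blocks, assigned an accelerated sweep $T_j$ to each block, and studied the iteration

$$x^{k+1}=U_p\cdots U_1(x^k+\bar\beta_k\bar v_k),\qquad U_j=P_QT_j,\qquad k=1,2,\ldots, \tag{1.2}$$

where $P_Q$ is the metric projection onto $Q$. In superiorization, the perturbations $\bar\beta_k\bar v_k$ are chosen to lower an objective function such as total variation. The main result of [1], Theorem 2.2 there, says that $x^k$ converges to a point of $S$ whenever the positive numbers $\bar\beta_k$ are summable and the vectors $\bar v_k$ are bounded.

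The proof in [1] rests on the theory of $\Phi$-class operators from [12]. Another proof can be assembled from results on extrapolated cutters [2, 5], products of regular operators [6] and quasi-Fejér sequences [8]. Perturbation results that require nonexpansive operators, such as the recent ones in [3], do not cover (1.2), because subgradient projections can be discontinuous.

Both available routes carry a limit through the sweep by showing that one move after another tends to zero. We avoid this as follows. If a cluster point $a$ were infeasible, there would be a first equation in the sweep that it violates. No operation before that equation increases the distance to $a$. The equation is therefore met infinitely often near $a$, where it forces a step of length bounded away from zero. This is incompatible with the convergence of the distances from the iterates to a solution.

The ingredients have a history. The inequalities in Lemma 2.1 are known in substance, see [5, Lemma 7 and Theorem 9], [2, Theorem 3.1] and [11], and we prove them in full. Absorbing summable errors into a monotone sequence is the usual quasi-Fejér argument [8]. Stopping at the first operator that does not fix a cluster point is a device from the study of iterations in arbitrary order, see [4, 9, 10]. Our contribution is to apply this device to one step *inside* an accelerated block, which makes the operator theory unnecessary.

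### 1.1. Organization

Subsection 1.2 lists the textbook facts that we use. Section 2 defines the operators and contains the entire proof. Section 3 compares it with the earlier arguments, and Section 4 concludes.

### 1.2. Preliminaries

The norm is Euclidean. Apart from the compactness of closed balls, we use only two facts.

1. A convex function $g:\mathbb{R}^n\to\mathbb{R}$ is continuous and has a subgradient at every point $u$, that is, a vector $s$ with
$$g(y)\ge g(u)+\langle s,y-u\rangle\quad\text{for all } y\in\mathbb{R}^n. \tag{1.3}$$
2. The metric projection maps into $Q$, and $\|P_Qx-z\|\le\|x-z\|$ for all $x\in\mathbb{R}^n$ and $z\in Q$.

If $g$ has a zero and $g(u)>0$, then (1.3) forces $s\ne0$.

## 2. MAIN RESULTS

Fix $\lambda\in(0,1)$ and ordered blocks $B_j=\{i_1^j,\ldots,i_{\ell_j}^j\}$, $j=1,\ldots,p$, whose union is $\{1,\ldots,m\}$. The blocks may overlap. The sweep through $B_j$ from a point $x$ is

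$$u_0=x,\qquad u_r=u_{r-1}-d_r,\qquad d_r=\frac{g_{i_r^j}(u_{r-1})}{\|s_r\|^2}\,s_r,\qquad r=1,\ldots,\ell_j. \tag{2.1}$$

Here $s_r$ is any subgradient of $g_{i_r^j}$ at $u_{r-1}$, and $d_r=0$ if $g_{i_r^j}(u_{r-1})=0$. The accelerated operator is

$$T_j(x)=x-\lambda\,\frac{\|v\|^2+\tilde\beta}{\|v\|^2}\,v,\qquad\text{where}\quad v=\sum_{r=1}^{\ell_j}d_r,\quad \tilde\beta=\sum_{r=1}^{\ell_j}\|d_r\|^2, \tag{2.2}$$

with $T_j(x)=x$ if $v=0$. This is the operator of [1, (2.1)–(2.4)], after cancelling the factor $\beta_j(x)$ that appears there in both numerator and denominator.

**Lemma 2.1.** *Consider the sweep (2.1) through $B_j$ from any $x\in\mathbb{R}^n$. If $g_{i_r^j}(z)=0$, then*

$$\|u_r-z\|^2\le\|u_{r-1}-z\|^2-\|d_r\|^2. \tag{2.3}$$

*If $z\in Q$ and $g_i(z)=0$ for all $i\in B_j$, then*

$$\|U_j(x)-z\|^2\le\|x-z\|^2-\lambda(1-\lambda)\tilde\beta. \tag{2.4}$$

*Proof.* For (2.3) we may assume $d_r\neq0$. By (1.3), $\langle s_r,u_{r-1}-z\rangle\ge g_{i_r^j}(u_{r-1})$, so $\langle d_r,u_{r-1}-z\rangle\ge\|d_r\|^2$. Expanding $\|u_{r-1}-z-d_r\|^2$ gives (2.3).

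For (2.4), add (2.3) over $r$ to obtain $\|x-v-z\|^2\le\|x-z\|^2-\tilde\beta$, that is,

$$2\langle v,x-z\rangle\ge\|v\|^2+\tilde\beta .$$

If $v=0$, then $\tilde\beta=0$ and $U_j(x)=P_Qx$, so (2.4) holds. Otherwise $T_j(x)=x-tv$, where $t\|v\|^2=\lambda(\|v\|^2+\tilde\beta)$ and hence $t\ge\lambda$. Thus

$$\|x-z\|^2-\|T_j(x)-z\|^2=t\big(2\langle v,x-z\rangle-t\|v\|^2\big)\ge t(1-\lambda)(\|v\|^2+\tilde\beta)\ge\lambda(1-\lambda)\tilde\beta .$$

Applying $P_Q$ does not increase the distance to $z$. □

We can now prove the theorem of Abbasi and Nikazad.

**Theorem 2.2.** *Suppose that $Q\subseteq\mathbb{R}^n$ is closed and convex, that $g_1,\ldots,g_m:\mathbb{R}^n\to[0,\infty)$ are convex, and that the set $S$ in (1.1) is nonempty. Suppose also that $\bar\beta_k>0$, $\sum_k\bar\beta_k<\infty$, and $\{\bar v_k\}$ is bounded. Then, for every $\lambda\in(0,1)$ and every starting point, the sequence $\{x^k\}$ defined by (1.2), (2.1) and (2.2) converges to a point of $S$.*

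*Proof.* Put $y^k=x^k+\bar\beta_k\bar v_k$ and $\varepsilon_k=\|y^k-x^k\|$, so that $\sum_k\varepsilon_k<\infty$. For $z\in S$, (2.4) gives

$$\|x^{k+1}-z\|\le\|y^k-z\|\le\|x^k-z\|+\varepsilon_k.$$

Hence $\|x^k-z\|+\sum_{q\ge k}\varepsilon_q$ is nonincreasing, and so

$$\|x^k-z\|\ \text{ and }\ \|y^k-z\|\ \text{ have a common finite limit, for each } z\in S. \tag{2.5}$$

In particular $\{x^k\}$ is bounded, so $x^k$ and $y^k$ tend to some point $a$ along an infinite set $K$ of indices. Since $x^k\in Q$ for $k\ge2$, we have $a\in Q$. It suffices to show that $a\in S$, because (2.5) with $z=a$ then gives $x^k\to a$.

Suppose that $a\notin S$. Take the first block $j$, and the first position $r$ in it, for which $g=g_{i_r^j}$ satisfies $g(a)>0$. Let $w^k$, $s^k$ and $d^k$ be the values of $u_{r-1}$, $s_r$ and $d_r$ in this block during iteration $k$.

The point $a$ lies in $Q$ and solves all earlier equations. So we may take $z=a$ in (2.4) for the blocks before $j$, and in (2.3) for the positions before $r$ in block $j$. This gives

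$$\|w^k-a\|\le\|y^k-a\|\to0\qquad(k\in K). \tag{2.6}$$

Next, apply (2.4) to all blocks with a point $z\in S$, and keep only the term belonging to $d^k$. By (2.5),

$$\lambda(1-\lambda)\|d^k\|^2\le\|y^k-z\|^2-\|x^{k+1}-z\|^2\to0. \tag{2.7}$$

By (2.6), for large $k\in K$ we have $g(w^k)>0$ and hence $s^k\ne0$. For these $k$, (2.1) and (1.3) give

$$g(w^k)=\|d^k\|\,\|s^k\|\le\|d^k\|\;g\!\left(w^k+\frac{s^k}{\|s^k\|}\right).$$

Along $K$, the left side tends to $g(a)>0$. The right side tends to $0$ by (2.7), since $g$ is bounded on bounded sets. This contradiction shows that $a\in S$. □

## 3. COMPARISON WITH EARLIER PROOFS

The proof in [1] imports a descent inequality from [11] and determines the fixed points of $T_j$. It then verifies a closedness condition for $T_j$ by induction along the block, using a bound on subgradients from [4]. The remaining work is cited from [12]: that $P_Q$ belongs to the $\Phi$-class, that the class is closed under products of operators with a common fixed point, and that perturbed iterations of its members converge.

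We know of no other published proof of Theorem 2.2 itself. The shortest one that we can assemble from the literature starts from [5, Theorem 9 and Corollary 16], which treat one block with no set $Q$ and no perturbations. One adds the quasi-Fejér argument of [8]. One then passes from block to block, either by the product theorem [6, Theorem 5.4] or by continuing the induction of [5]. Table 1 compares this route with ours.

TABLE 1. What each proof has to establish.

| Ingredient | Route through [5, 6, 8] | Section 2 |
|---|---|---|
| Descent inequality for a block | needed | needed |
| Convergence of the distances to a solution | needed | needed |
| Local bound on subgradients | for every function | for one function |
| Subgradient steps tend to zero | at every position | at one position |
| The moves made by each $T_j$ tend to zero | needed | not needed |
| The moves made by $P_Q$ tend to zero | needed | not needed |
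| Limit and feasibility pass through all steps and blocks | induction or product theorem | replaced by (2.6) |

The saving comes from using Lemma 2.1 twice, once at a solution and once at the cluster point. This relies on having a cluster point in norm, as we do in the setting of [1]. The arguments of [5, 6] also give weak convergence in Hilbert space, which we do not claim.

**Remark 3.1.** Our proof uses strictly less about $P_Q$ than either earlier route. It remains valid word for word if $P_Q$ is replaced by any map $R:\mathbb{R}^n\to Q$ with $\|Rx-z\|\le\|x-z\|$ for all $x\in\mathbb{R}^n$ and $z\in Q$. For the nonnegative orthant $Q$, one such map is $Rx=(|x_1|,\ldots,|x_n|)$. It preserves the distance to its fixed point $0$, although it moves every point outside $Q$. It is therefore neither in the $\Phi$-class nor strongly quasi-nonexpansive, and these are the properties of $P_Q$ used by the earlier routes.

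## 4. CONCLUSION

For a consistent problem in $\mathbb{R}^n$ and summable perturbations, convergence of the superiorized block accelerated method follows from one elementary lemma and one compactness argument. The first equation violated by a cluster point would force a step that does not tend to zero, and the descent inequality rules this out.
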